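# Self-Sustained Cores in $p$-spin Models: Decoding the Hierarchy of States from One Equilibrium Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constraint satisfaction problems, the frozen core of a cluster can be computed from any one of its solutions. We prove a counterpart at every positive temperature for Gaussian mixed $p$-spin Ising models of finite degree without external field, including the Sherrington–Kirkpatrick and 3-spin models. The input is the couplings and one equilibrium configuration. The output, to any fixed mean-square accuracy, is the magnetization of the pure state or ancestor state of that configuration at any prescribed level in the support of the Parisi measure. The running time is linear in the number of couplings, and no assumption is made on the type of replica symmetry breaking. For two replicas whose overlap $r$ is near the support, the outputs at levels $q,q'$ have overlap close to $\min(q,q',r)$, except with exponentially small probability. The outputs approximately solve the cavity equations and are nearly conserved by equilibrium Glauber dynamics over every fixed time.

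---

Mean-field theory describes a cold spin glass by a tree. Its leaves are pure states, its inner nodes are clusters of states, and every node carries a vector of local magnetizations [1,2]. These vectors are defined through the Gibbs measure as a whole. Nothing in the definition suggests that they can be extracted efficiently from one configuration.

Rocchi, Saad and Yeung [3] asked how macroscopic phases appear in microscopic configurations, and whether frozen variables have an analogue at positive temperature. For constraint satisfaction problems the answer is *whitening* [4], which takes one solution and returns a core shared by its whole cluster. For the 3-spin model, Ref. [3] proposed the self-sustained clusters (SSC) of [5], sets of spins whose fields are dominated by the set itself. Numerical work on sparse graphs links SSC to slow spins [6]. However, the replica calculation of [3] finds exponentially many SSC even at high temperature, and it does not identify the state to which a configuration belongs.

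In this work we construct a whitening procedure at positive temperature. We replace membership in a cluster by a real weight $m_i\in[-1,1]$, and ask that each weight be reproduced by the field that the other weights induce. We call such a vector a *core*. We show that an equilibrium configuration has a core at every nonzero level of the Parisi tree, that the core is the magnetization of its ancestor at that level, and that it can be computed in linear time.

The closest earlier results are of two kinds. Ancestor states and their equations have been established by Auffinger and Jagannath for generic models [7], by Subag for spherical models [8], and by Chen, Panchenko and Subag for Ising mixtures [9]. Aronow and Lopatto treat the overlap structure of unperturbed even models [10]. These works describe the states but give no algorithm for them.

On the algorithmic side, Bolthausen's iteration [11] and its cavity version converge to the magnetization when the overlap concentrates [12], and a similar iteration finds the root of the tree in an external field [13]. Incremental message passing moves from the root to a leaf of its own choosing, provided there is no overlap gap [14]. Above the static transition, the couplings and an equilibrium configuration can be analyzed as a planted model [15], but this equivalence fails once replica symmetry is broken. We know of no earlier efficient procedure that provably recovers the state of a given sample in the broken phase.

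*Model:* For $x,y\in\mathbb R^N$ write $x\cdot y=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=x\cdot x$. Let

$$H(x)=\sum_{p=2}^{P}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \xi(t)=\sum_{p=2}^P\gamma_p^2t^p, \tag{1}$$

with independent standard Gaussian couplings $g$ and with $\gamma_p\ge0$ not all zero. The temperature is absorbed in the $\gamma_p$, so the Gibbs measure on $\{\pm1\}^N$ is $G(\sigma)=e^{H(\sigma)}/Z$. Probabilities refer to the joint law of $g$ and of independent samples (replicas) $\sigma,\sigma',\dots$ from $G$. The model of [3] has $\xi(t)=t^3/(2T^2)$ and omits terms with repeated indices. Our results hold for that convention too (see the end of the Supplemental Information).

For a probability measure $\zeta$ on $[0,1]$, let $\Phi$ solve

$$\Phi_t+\tfrac12\xi''(t)\big(\Phi_{xx}+\zeta[0,t]\,\Phi_x^2\big)=0,\qquad \Phi(1,x)=\log\cosh x .$$

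From now on $\zeta$ is the Parisi measure, the minimizer of $\Phi(0,0)-\frac12\int_0^1t\xi''(t)\zeta[0,t]\,dt$, and $S$ is its support. The field and magnetization of a typical spin along a branch of the tree are

$$dX_t=\xi''(t)\zeta[0,t]\,\Phi_x(t,X_t)\,dt+\sqrt{\xi''(t)}\,dW_t,\quad X_0=0,\qquad M_t=\Phi_x(t,X_t). \tag{2}$$

Call $q\in(0,1)$ a *stable level* if

$$\mathbb E M_q^2=q,\qquad \xi''(q)\,\mathbb E\,\Phi_{xx}(q,X_q)^2\le1 . \tag{3}$$

Every point of $S\setminus\{0\}$ is a stable level [16, Proposition 1.1 and Lemma 3.8].

*Analysis:* Fix a stable level $q$ and integers $K<L$. Split the spins into blocks $B_1,\dots,B_L$ whose sizes differ by at most one. For $0\le k\le K$ and each set $A\subset[L]$ of $L-K+k$ blocks, we define a vector $v^{q,k,A}$ that vanishes outside these blocks. Start from $v^{q,0,A}=0$ and set

$$v^{q,k+1,A}_i=f^q_k\big(\sigma_i,\ \partial_iH(v^{q,k,A\setminus\{b\}})\big),\qquad i\in B_b,\ b\in A. \tag{4}$$

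The *core at level $q$* is $m^q(\sigma)=v^{q,K,[L]}$. By induction, $v^{q,k,A}$ depends only on the spins and couplings inside the blocks of $A$. Each spin therefore receives a true cavity field, and no Onsager correction is needed.

The Lipschitz functions $f_k^q:\{\pm1\}\times\mathbb R\to[-1,1]$ are given by Eq. (10). They are built from the Parisi solution and depend on neither $N$ nor $g$. Counting an evaluation of $f_k^q$ as one operation, the procedure costs $O(N^P)$, since it uses at most $2^L$ gradients of $H$. The constant depends on the accuracy and is very large.

The proof uses convexity twice. First, $\log Z$ is convex in $g$, so the couplings conditioned on any replicas have a strongly log-concave law. This elementary property of exponential families replaces planting. It forces the overlaps between the vectors (4) of two replicas to be functions of $\sigma\cdot\sigma'$, in analogy with Panchenko's synchronization [17], and this closes the cavity equations.

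Second, $\Phi$ is convex in $x$, so the unknown field of the ancestor stays strongly log-concave given what the procedure has computed. The Poincaré inequality then bounds the next error by the present error times the left side of the inequality in (3). Thus the thermodynamic stability of a state is what makes it decodable. A remainder term in the Poincaré inequality handles the marginal case.

*Results:* Write $a\wedge b=\min(a,b)$.

**Theorem 1.** *Fix a model (1), a finite set $Q$ of stable levels and $\varepsilon>0$. There are $K,L$, $\delta\in(0,\varepsilon]$ and $c>0$ such that, for large $N$ and all $q,q'\in Q$, each of the following holds with probability at least $1-e^{-cN}$.*

*(a) The cores of one configuration form a branch:*
$$|m^q(\sigma)\cdot\sigma-q|\le\varepsilon,\qquad |m^q(\sigma)\cdot m^{q'}(\sigma)-q\wedge q'|\le\varepsilon .$$

*(b) The branches form a tree. Conditionally on $\sigma\cdot\sigma'=r$, for any attainable $r$ within $\delta$ of $S$,*
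$$|m^q(\sigma)\cdot\sigma'-q\wedge r|\le\varepsilon,\qquad |m^q(\sigma)\cdot m^{q'}(\sigma')-q\wedge q'\wedge r|\le\varepsilon .$$

*(c) Each core is self-sustained. The vectors $u^b=v^{q,K-1,[L]\setminus\{b\}}$, computed without block $b$, satisfy $\|u^b-m^q(\sigma)\|^2\le\varepsilon$ and*
$$\frac1N\sum_b\sum_{i\in B_b}\Big(m_i^q(\sigma)-\Phi_x\big(q,\partial_iH(u^b)\big)\Big)^2\le\varepsilon .$$

For overlaps $r$ near $S$, parts (a) and (b) give $\|m^q(\sigma)-m^q(\sigma')\|^2\approx2(q-r)_+$. Two configurations, processed separately, receive the same core when they lie in the same cluster at level $q$, and different cores otherwise. This is the defining property of whitening. We neither need nor claim that the overlap always falls near $S$.

An ancestor at level $q$ is the center of many replicas with mutual overlap $q$ [8,9]. The pure state is the case $q=\max S$. The next theorem shows that such replicas exist around $\sigma$ and that the core is their center.

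**Theorem 2.** *In Theorem 1, let $q\in Q\cap S$ and fix $n\ge1$. Let $\mathcal U_n(\sigma)$ be the set of tuples $(\sigma^1,\dots,\sigma^n)$ such that all pairwise overlaps among $\sigma,\sigma^1,\dots,\sigma^n$ are within $\delta$ of $q$. Then $N^{-1}\log G^{\otimes n}(\mathcal U_n(\sigma))\to0$ in probability. With probability tending to one,*
$$\Big\|m^q(\sigma)-\frac1n\sum_{a=1}^n\sigma^a\Big\|^2\le6\varepsilon+\frac1n$$
*on all but an exponentially small fraction of the Gibbs mass of $\mathcal U_n(\sigma)$.*

Cores also locate slow spins. Let $\sigma(t)$ be heat-bath Glauber dynamics with rate one per spin, started from $G$.

**Theorem 3.** *Let $q\in S\setminus\{0\}$ and $\varepsilon>0$. One can choose $K,L$ so that the following holds for $m=m^q(\sigma(0))$. For every fixed $t\ge0$ and every odd 1-Lipschitz function $\phi$, applied coordinatewise, with probability tending to one,*
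$$\|m^q(\sigma(t))-m\|\le\varepsilon,\qquad |(\sigma(t)-m)\cdot\phi(m)|\le\varepsilon .$$

Take $\phi(x)=\operatorname{sgn}(x)(|x|-a)_+$ with $a$ close to 1. Up to the error $\varepsilon$, the spins with $|m_i|>a$ keep a weighted mean alignment of at least $a$ with their core. This set is read off at time zero, and the error does not grow with the fixed time $t$.

The 3-spin model has a stable level at every $T\le T_d\approx0.681$. Below $T_K\approx0.652$ this holds because $S\ne\{0\}$. For $T\ge T_K$ we have $\zeta=\delta_0$, and the first condition in (3) reads
$$q=\mathbb E\tanh^2\big(\xi'(q)+\sqrt{\xi'(q)}\,z\big),$$
with $z$ standard Gaussian. The appearance of a positive solution defines $T_d$. The largest solution is stable, because $\mathbb EM_t^2<t$ to its right and $\frac{d}{dt}\mathbb EM_t^2=\xi''(t)\mathbb E\Phi_{xx}(t,X_t)^2$. Theorem 1 therefore applies throughout $T\le T_d$, while Theorems 2 and 3 require $T<T_K$.

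*Summary:* In these models, the ancestry of an equilibrium configuration can be decoded in linear time, whatever the shape of the Parisi measure and in particular across its gaps. The procedure does not produce the equilibrium configuration. It shows that once one is available, finding its state and its slow spins is computationally easy. Cores are weighted relatives of SSC, and we make no claim about the SSC entropy computed in [3].

## Supplemental Information

Section A lists the known results that we use. Section B treats the couplings conditioned on replicas. Section C defines and solves a single-spin problem, and Section D shows that it describes the procedure (4). Section E proves the theorems. Constants $C,c$ do not depend on $N$, and $|\cdot|$ is the unnormalized Euclidean norm.

### A. Known results and an auxiliary model

**(F1) The Parisi equation** [16,18]. The function $\Phi(t,\cdot)$ is smooth, even and nonnegative, with $|\Phi_x|\le1$ and $0\le\Phi_{xx}\le1$. In the supremum norm, $\Phi$ depends continuously on $\xi''$ (uniform topology) and on the measure (weak topology). The Parisi measure is unique, and $M$ is a martingale.

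**(F2) Cascades** [2, Chapter 2 and Section 3.7]. Each probability measure $\zeta'$ on $[0,1]$ has a Ruelle overlap array $(R_{ab})$ with $R_{12}\sim\zeta'$, whose law is weakly continuous in $\zeta'$. The array is ultrametric. It satisfies the Ghirlanda–Guerra identities: given the overlaps of $n$ replicas, $R_{1,n+1}$ has law $n^{-1}(\zeta'+\sum_{a=2}^n\delta_{R_{1a}})$. If $\gamma_p>0$ for every $p\ge2$ and $\sum2^p\gamma_p^2<\infty$, the Gibbs overlap array converges in law to the Ruelle array of the Parisi measure.

**(F3) Reweighting** [19, Lemma 3 and Theorem 7]. Let $\zeta'$ have atoms $t_0<\dots<t_k$, with Parisi solution $\Phi$. Attach to its cascade a Gaussian process with independent increments, so that two leaves share their path up to their overlap. Let one coordinate $X$ have variance $\xi'(t)$, and reweight the leaves by $\exp\Phi(t_k,X_{t_k})$. The overlap of two sampled leaves still has law $\zeta'$. Given the overlap, the law of each increment on $[t_{l-1},t_l]$ is multiplied by
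$$\exp\big\{\zeta'[0,t_{l-1}]\big(\Phi(t_l,X_{t_l})-\Phi(t_{l-1},X_{t_{l-1}})\big)\big\},$$
and the two paths are conditionally independent after they separate.

**(F4) Log-concavity** [20]. Let $\mu\propto e^{-|x|^2/2-U(x)}dx$ with $U$ convex. A 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$. For every probability measure $\mu'$,
$$W_1(\mu',\mu)^2\le2\,\mathrm{KL}(\mu'|\mu)\le\mathbb E_{\mu'}|\nabla\log(d\mu'/d\mu)|^2 . \tag{5}$$
The measure $\mu$ is a 1-Lipschitz image of the standard Gaussian (Caffarelli). Marginals of log-concave functions are log-concave (Prékopa).

The convergence in (F2) does not cover finite mixtures, so we introduce an auxiliary model. Put $\xi_\lambda(t)=\xi(t)+\lambda\sum_{p\ge2}4^{-p}t^p$. By (F1), its Parisi measure tends to $\zeta$ as $\lambda\to0$. By (F2), if $\lambda_N\to0$ slowly enough, the overlap array of the $(N-1)$-spin model $\xi_{\lambda_N}$ converges to the Ruelle array of $\zeta$. This remains true after truncation at a large enough finite degree $P_N$.

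Let $\gamma_{p,N}$ be the resulting coefficients. Define $\tilde H$ on $N$ spins as in (1), using the same couplings for $p\le P$ and the coefficients $\tilde\gamma_p=\gamma_{p,N}(N/(N-1))^{(p-1)/2}$. Then:

- $\sum_pp^2(\tilde\gamma_p-\gamma_p)^2\to0$;
- deleting all terms of $\tilde H$ that contain a given spin leaves a model whose overlap array converges to the Ruelle array of $\zeta$.

A tilde indicates that replicas are sampled using $\tilde H$. The procedure (4) always uses $H$.

### B. The couplings conditioned on replicas

Write $H(\sigma)=\langle g,a(\sigma)\rangle$ and $\tilde H(\sigma)=\langle g,\tilde a(\sigma)\rangle$, with $g$ a finite-dimensional standard Gaussian vector of law $\nu$. Since $\langle a(\sigma),a(\tau)\rangle=N\xi(\sigma\cdot\tau)$,
$$|a(\sigma)|^2\le CN,\qquad|a(\sigma)-a(\tau)|^2\le CN\|\sigma-\tau\|^2,\qquad\max_\sigma|a(\sigma)-\tilde a(\sigma)|^2=o(N). \tag{6}$$
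The first two bounds also hold for $\tilde a$. Put $\Delta(g)=\max_\sigma|H(\sigma)-\tilde H(\sigma)|$.

**Lemma 1.** *Let $\mu_{\sigma,\sigma'}$ be the law of $g$ given two replicas. It has the form in (F4), and*
$$W_1(\mu_{\sigma,\sigma'},\nu)\le C\sqrt N,\qquad W_1(\mu_{\sigma,\sigma'},\mu_{\sigma,\tau})\le C\sqrt N\,\|\sigma'-\tau\| .$$
*The same is true of $\tilde\mu_{\sigma,\sigma'}$. Uniformly in the replicas, $\Delta$ has mean $o(N)$ under both laws, and $W_1(\mu_{\sigma,\sigma'},\tilde\mu_{\sigma,\sigma'})=o(\sqrt N)$. The corresponding statements hold when we condition on one replica.*

*Proof.* By Bayes' rule,
$$\mu_{\sigma,\sigma'}(dg)\propto\exp\{H(\sigma)+H(\sigma')-2\log Z(g)\}\,\nu(dg).$$
Here $H$ is linear in $g$, and $\log Z$ is convex with $|\nabla\log Z|\le C\sqrt N$. The two displayed bounds follow from (5) and (6).

The function $\Delta$ is a maximum of $2^{N+1}$ linear forms of norm $o(\sqrt N)$. It is therefore $o(\sqrt N)$-Lipschitz, with $\nu$-mean $o(N)$. By the first bound, its mean is also $o(N)$ under $\mu=\mu_{\sigma,\sigma'}$ and $\tilde\mu=\tilde\mu_{\sigma,\sigma'}$. Up to an additive constant, $\log(d\mu/d\tilde\mu)$ is at most $4\Delta$ in absolute value. Hence
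$$\mathrm{KL}(\mu|\tilde\mu)+\mathrm{KL}(\tilde\mu|\mu)\le4(\mathbb E_\mu\Delta+\mathbb E_{\tilde\mu}\Delta)=o(N),$$
and (5) applies. The proof for one replica is the same. ∎

Let $\Omega$ be the event that the coupling tensors of degrees $2,\dots,P$ have injective norm at most $C_0\sqrt N$. Each such norm is 1-Lipschitz in $g$ and has $\nu$-mean $O(\sqrt N)$, by the usual net argument. For large $C_0$, Lemma 1 and (F4) show that $\Omega$ has probability at least $1-e^{-N}$ under all the conditional laws. For $g,g'\in\Omega$ and $x,x'\in[-1,1]^N$, multilinearity gives
$$\|\nabla H_g(x)-\nabla H_{g'}(x')\|\le C\big(\|x-x'\|+|g-g'|/\sqrt N\big). \tag{7}$$

A gauge transformation multiplies spin $i$ of every replica by a sign $\epsilon_i$, and multiplies $g_{i_1\dots i_p}$ by $\epsilon_{i_1}\cdots\epsilon_{i_p}$. The joint laws are invariant under gauge transformations and under permutations of the sites.

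Call a statistic $F(g,\sigma,\sigma')$ *regular* if it is uniformly bounded, is invariant under gauge transformations and permutations within blocks, and satisfies
$$|F(g,\sigma,\sigma')-F(g',\sigma,\tau)|\le C\big(|g-g'|/\sqrt N+\|\sigma'-\tau\|\big)\qquad\text{for }g,g'\in\Omega .$$
The functions $f_k^q$ will be Lipschitz and odd, meaning $f(-s,-y)=-f(s,y)$. By (7), all overlaps among the replicas and their vectors (4) are then regular.

**Lemma 2.** *Let $F$ be regular and put $F_N(r)=\mathbb E[F\mid\sigma\cdot\sigma'=r]$. For each $\varepsilon>0$ there is $c>0$ such that, for large $N$ and uniformly in attainable $r,r'$,*
$$\mathbb P\big(|F-F_N(r)|>\varepsilon\ \big|\ \sigma\cdot\sigma'=r\big)\le e^{-cN},\qquad|F_N(r)-F_N(r')|\le C\sqrt{|r-r'|}+o(1).$$
*The same holds in the auxiliary model, and $\sup_r|F_N(r)-\tilde F_N(r)|\to0$. If $F$ does not involve $\sigma'$, then in both models it concentrates exponentially around its mean, and $\mathbb EF-\tilde{\mathbb E}F\to0$.*

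*Proof.* For fixed replicas, extend $F$ from $\Omega$ to a bounded $C/\sqrt N$-Lipschitz function of $g$. By Lemma 1, $F$ concentrates exponentially around $h(\sigma,\sigma')=\mathbb E[F\mid\sigma,\sigma']$. The same lemma gives $h-\tilde h=o(1)$ and
$$|h(\sigma,\sigma')-h(\sigma,\tau)|\le C\|\sigma'-\tau\|+o(1).$$
By invariance, $h$ depends only on the number of disagreements between $\sigma$ and $\sigma'$ in each block. Changing these numbers by a total of $uN$ changes $h$ by at most $2C\sqrt u+o(1)$.

Given the overlap, the set of disagreements is uniform among sets of its size. By Hoeffding's inequality, its proportions in the blocks concentrate exponentially around $(1-r)/2$. This proves the statements for two replicas. For one replica, use Lemma 1 and the fact that $\mathbb E[F\mid\sigma]$ is constant by gauge invariance. ∎

### C. The single-spin problem

Let $\mathcal T=S\cup Q\cup\{0,1\}$. The point $1$ is isolated in $\mathcal T$, and $\mathbb EM_t^2=t$ at all its other points. A *Gram function* on a finite index set $I\ni0$ is a continuous map $\Gamma$ from $\mathcal T$ to symmetric $I\times I$ matrices that is nondecreasing in the positive semidefinite order, with $\Gamma(0)=0$ and $\Gamma_{00}(t)=t$.

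Set $\Sigma(t)=\xi'(\Gamma(t))$ entrywise. This is nondecreasing by the Schur product theorem. Extend it across the gaps of $\mathcal T$ affinely in $\xi'(t)$. Under a law $\mathbb P_0$, let $(Y_t)_{t\le1}$ be the continuous centered Gaussian process in $\mathbb R^I$ with independent increments and covariance $\Sigma(t)$. Let $s$ be an independent uniform sign, and write $X=Y^0$. Define the single-spin law by
$$\frac{d\mathbb P}{d\mathbb P_0}=\exp\Big\{sX_1-\int\Phi(t,X_t)\,\zeta(dt)\Big\}. \tag{8}$$
The right side equals
$$\frac{e^{sX_1}}{\cosh X_1}\,\exp\int_0^1\zeta[0,t]\,d\Phi(t,X_t).$$
By Itô's formula and the Parisi equation, the second factor is the Girsanov density for the drift in (2). So under $\mathbb P$ the process $X$ solves (2), and $\mathbb E[s\mid Y]=M_1$. The law $\mathbb P$ is invariant under $(s,Y)\mapsto(-s,-Y)$.

For a bounded variable $V$, put $V(t)=\mathbb E[V\mid(Y_u)_{u\le t}]$ for $t<1$, and $V(1)=V$. In particular $s(t)=M_t$ for $t<1$. The martingale $V(t)$ is $L^2$-continuous on $[0,1)$, since the completed filtration of $Y$ is continuous. If $V$ involves only $s$ and some coordinates of $Y$, including $X$, then $V(t)$ can be computed from those coordinates alone. This follows from (8) and the independence of increments.

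We now build Gram functions $\Gamma^k$ on the index sets
$$I_k=\{0\}\cup\{(q,j,A):q\in Q,\ 0\le j\le k,\ |A|=L-K+j\}.$$
Let $\Gamma^0_{00}(t)=t$, with all other entries zero. Given $\Gamma^k$ and its process $(s,Y)$, define for each block $b$ a random vector $V^b$ indexed by $I_{k+1}$:
$$V^b_0=s,\qquad V^b_{q,0,A}=0,\qquad V^b_{q,j+1,A}=\mathbf 1\{b\in A\}\,f^q_j\big(s,Y_1^{q,j,A\setminus\{b\}}\big).$$
Then set
$$\Gamma^{k+1}(t)=\frac1L\sum_b\mathbb E\big[V^b(t)V^b(t)^{\mathsf T}\big]. \tag{9}$$
The one new function needed at this step is the conditional mean, as in Bayesian message passing:
$$f_k^q(s,y)=\mathbb E\big[M_q\ \big|\ s,\ Y_1^{q,k,A}=y\big]. \tag{10}$$

This construction is consistent. By induction, the entries of $\Gamma^k$ on the pair of indices $0,(q,k,A)$ do not depend on $A$, so neither does (10). The function $f_k^q$ is odd, so $\mathbb EV^b=0$, and (9) is a Gram function. By induction and the remark on subsets of coordinates, $\Gamma^{k+1}$ extends $\Gamma^k$. We therefore drop the superscript.

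The function (10) is also Lipschitz. Write $\alpha=(q,k,A)$. If $Y_1^\alpha=0$, we take $f_k^q(s,y)=\mathbb E[M_q\mid s]=qs$. Otherwise, under $\mathbb P_0$ write $X_t=\ell(t)Y_1^\alpha+X_t^\perp$, with $\ell$ bounded and $X^\perp$ independent of $Y_1^\alpha$. Then $f_k^q(s,y)$ is the average of $\Phi_x(q,\ell(q)y+X_q^\perp)$ with respect to the weight (8). By (F1), both this function and the logarithm of the weight have bounded $y$-derivatives.

To show that the iteration converges, we need a Poincaré inequality with a remainder. For $v>0$ and a standard Gaussian $z$, put
$$\omega(v)=\min\big\{v/2,\ \mathbb P\big(|z|\ge3\sqrt{2/v}\big)\big\},\qquad\omega(0)=0 .$$
This function is nondecreasing, and positive for $v>0$.

**Lemma 3.** *Let a real variable $X$ have density proportional to $e^{-x^2/(2\kappa)-U(x)}$, with $U$ convex. Let $\varphi:\mathbb R\to[-1,1]$ be smooth and Lipschitz, and put $v=\operatorname{Var}\varphi(X)$. Then $v+\omega(v)\le\kappa\,\mathbb E\varphi'(X)^2$.*

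*Proof.* By (F4), $X=\Theta(z)$ in law, with $\Theta$ a $\sqrt\kappa$-Lipschitz map. Let $a_n$ be the coefficients of $h=\varphi\circ\Theta$ in the orthonormal Hermite basis. Put $d=\sum_{n\ge2}a_n^2=\mathbb E(h(z)-a_0-a_1z)^2$. Then
$$\kappa\,\mathbb E\varphi'(X)^2\ge\mathbb Eh'(z)^2=\sum_nna_n^2\ge v+d .$$
If $d<v/2$, then $a_1^2>v/2$. Since $|h-a_0|\le2$, we have $|h(z)-a_0-a_1z|\ge1$ whenever $|a_1z|\ge3$. So $d\ge\omega(v)$ in either case. ∎

**Lemma 4.** *For every $\eta\in(0,1)$ there are $K,L$, depending only on $\eta$, with $K/L\le\eta$ and*
$$\mathbb E\big(V^b_{q,k,A}-M_q\big)^2\le\eta\qquad\text{for all }q\in Q,\ k\in\{K-1,K\},\ b\in A .$$

*Proof.* Fix $q$ and $\alpha=(q,k,A)$, and put $\theta_k=|A|/L\ge1-K/L$. For $b\in A$, the variable $V=V^b_\alpha$ is either zero or a conditional expectation of $M_q$. Hence
$$c_k:=\mathbb EV^2=\mathbb E[VM_q],\qquad e_k:=\mathbb E(V-M_q)^2=q-c_k .$$
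By (9), $\Gamma_{0\alpha}(q)=\Gamma_{\alpha\alpha}(1)=\theta_kc_k$. So under $\mathbb P_0$, both $\operatorname{Cov}(X_q,Y_1^\alpha)$ and $\operatorname{Var}Y_1^\alpha$ equal $\xi'(\theta_kc_k)$. It follows that $X_q-Y_1^\alpha$ is independent of $Y_1^\alpha$. For $k<K$ its variance satisfies
$$0<\kappa_k:=\xi'(q)-\xi'(\theta_kc_k)\le\xi''(q)\,(e_k+K/L). \tag{11}$$

Under $\mathbb P$, the density of $X_q$ given $s$ and $Y_1^\alpha=y$ is proportional to
$$e^{-(x-y)^2/(2\kappa_k)}\ \mathbb E_0\Big[e^{sX_1-\int\Phi(t,X_t)\zeta(dt)}\ \Big|\ s,\ X_q=x,\ Y^\alpha_1=y\Big].$$
The second factor is log-concave in $x$. Indeed, the conditioned path $X$ is an affine function of $x$ plus a Gaussian path whose law does not depend on $x$, and the exponent is concave in the path. Prékopa's theorem applies when the integral is replaced by a finite sum. We then pass to the limit by dominated convergence, using $\Phi\ge0$.

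Apply Lemma 3 to this conditional law, with $\varphi=\Phi_x(q,\cdot)$. The conditional variance $v$ lies in $[0,1]$ and has mean $e_{k+1}$. Therefore $\mathbb P(v\ge e_{k+1}/2)\ge e_{k+1}/2$. Writing $\bar\omega(e)=\frac e2\,\omega(\frac e2)$ and using (11) and (3), we obtain
$$e_{k+1}+\bar\omega(e_{k+1})\ \le\ \kappa_k\,\mathbb E\Phi_{xx}(q,X_q)^2\ \le\ e_k+K/L . \tag{12}$$

Let $w=\bar\omega(\eta)\le\eta$, and choose $K\ge2/w+1$ and $L\ge2K/w$. By (12), $e_{k+1}>\eta$ implies $e_k\ge e_{k+1}+w/2$. If $e_k>\eta$ for some $k\ge K-1$, iterating backwards gives $e_0>1$. This contradicts $e_0=q$. ∎

### D. State evolution

Write $v^0(\sigma)=\sigma$. For $i\in B_b$, let $y_i(\sigma)$ be the list of fields $\partial_iH(v^\alpha(\sigma))$, where $\alpha=(q,j,A)$ has $j<K$ and $b\notin A$. Let $Y_1^{(b)}$ be the corresponding coordinates of $Y_1$.

**Proposition 5.** *In the model (1), for every $\varepsilon>0$ there is $\delta>0$ such that each of the following fails with exponentially small probability.*

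*(i) For $\alpha,\alpha'\in I_K$, conditionally on $\sigma\cdot\sigma'=r$,*
$$|v^\alpha(\sigma)\cdot v^{\alpha'}(\sigma')-\Gamma_{\alpha\alpha'}(r_0)|\le\varepsilon .$$
*The bound on the probability is uniform over $r_0\in S$ and attainable $r$ with $|r-r_0|\le\delta$.*

*(ii) For fixed bounded Lipschitz functions with $\psi_b(-s,-y)=\psi_b(s,y)$,*
$$\Big|\frac1N\sum_b\sum_{i\in B_b}\psi_b(\sigma_i,y_i(\sigma))-\frac1L\sum_b\mathbb E\psi_b\big(s,Y_1^{(b)}\big)\Big|\le\varepsilon .$$
*In particular, $|v^\alpha(\sigma)\cdot v^{\alpha'}(\sigma)-\Gamma_{\alpha\alpha'}(1)|\le\varepsilon$.*

*Proof.* We work first in the auxiliary model. Let $\bar\Gamma$ be a continuous extension of $\Gamma|_S$ to $[-1,1]$. We show by induction on $k$ that, for $\alpha,\alpha'\in I_k$ and in probability,
$$v^\alpha(\sigma)\cdot v^{\alpha'}(\sigma)\to\Gamma_{\alpha\alpha'}(1),\qquad v^\alpha(\sigma)\cdot v^{\alpha'}(\sigma')-\bar\Gamma_{\alpha\alpha'}(\sigma\cdot\sigma')\to0 . \tag{13}$$
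This is trivial for $k=0$. Assume it for some $k<K$. Fix $i\in B_b$, and in Steps 1–3 keep only the index $0$ and the indices $(q,j,A)\in I_k$ with $b\notin A$.

*Step 1: removing the spin.* Let $\rho$ be $\sigma$ with coordinate $i$ set to zero. Split
$$\tilde H(\sigma)=H^-(\rho)+\sigma_i\,y^0(\rho)+H^+(\sigma)$$
according to whether the index $i$ occurs zero times, once, or more often. The three parts are independent, and $H^+(\sigma)$ has variance $O(1/N)$. For a positive weight $w$ and any average, $\langle|w/\langle w\rangle-1|\rangle\le2\langle|w-1|\rangle$. Taking $w=e^{H^+}$ shows that dropping $H^+$ changes the law of $(g,\sigma,\sigma')$ by $o(1)$ in total variation. We drop it.

Put $y^\alpha(\rho)=\partial_iH(v^\alpha)$ for $\alpha\ne0$. These vectors $v^\alpha$ vanish at $i$, and involve neither $\sigma_i$ nor the couplings containing $i$. Given the other couplings, $y$ is therefore a centered Gaussian field, with
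$$\mathbb E\,y^\alpha(\rho)\,y^{\alpha'}(\rho')=\xi'\big(v^\alpha(\rho)\cdot v^{\alpha'}(\rho')\big)+o(1) \tag{14}$$
uniformly. Let $\langle\cdot\rangle_-$ be the Gibbs average for $H^-$. For bounded continuous $\psi$, the mean of $\psi(\rho\cdot\rho',\sigma_i,y(\rho),\sigma_i',y(\rho'))$ is
$$\mathbb E\,\frac{\big\langle\frac14\sum_{s,s'}\psi\big(\rho\cdot\rho',s,y(\rho),s',y(\rho')\big)\,e^{sy^0(\rho)+s'y^0(\rho')}\big\rangle_-}{\langle\cosh y^0\rangle_-^2}. \tag{15}$$

*Step 2: the induction hypothesis holds in the cavity system.* Consider the joint law of $\rho,\rho'$ and the couplings not containing $i$. Its density with respect to the same law for the system $H^-$ is
$$\mathbb E_y\frac{\cosh y^0(\rho)\cosh y^0(\rho')}{\langle\cosh y^0\rangle_-^2}\ \ge\ \big(\mathbb E_y\langle\cosh y^0\rangle_-\big)^{-2}\ \ge\ c ,$$
by Jensen's inequality. So (13) also holds for replicas of $H^-$. Their overlap array converges to the Ruelle array of $\zeta$. By (14), the covariance matrix of $y(\rho^1),\dots,y(\rho^n)$ converges in law, jointly with the overlaps. Its limit has diagonal blocks $\Sigma(1)$ and off-diagonal blocks $\Sigma(R_{aa'})$.

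*Step 3: the limit of (15).* Replace $\langle\cosh y^0\rangle_-$ by its empirical average over $n$ further replicas. Both quantities are at least 1 and have bounded moments. By Cauchy–Schwarz, (15) changes by $O(n^{-1/2})$, uniformly in $N$. The new expression is the mean of a bounded continuous function of finitely many overlaps and covariances, so it converges to a limit $\Lambda_n(\zeta)$.

Keeping the path $\Sigma$ fixed, define $\Lambda_n(\zeta')$ in the same way for any probability measure $\zeta'$ on $[0,1]$. It is weakly continuous by (F2). For finitely supported $\zeta'$, undo the empirical average and integrate out $s$ and the increment after the last atom $t_k$. This gives the leaf weight $\exp\Phi(t_k,X_{t_k})$. By (F3), $|\Lambda_n(\zeta')-\Lambda(\zeta')|\le Cn^{-1/2}$, where
$$\Lambda(\zeta')=\int\zeta'(dr)\,\mathbb E_0\Big[\psi(r,s,Y_1,s',Y_1')\,e^{\,sX_1+s'X_1'-\int[\Phi(t,X_t)+\Phi(t\vee r,X'_{t\vee r})]\,\zeta'(dt)}\Big].$$
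Here $\Phi$ is the solution for $\zeta'$, the path $Y'$ agrees with $Y$ up to time $r$ and has independent increments afterwards, and $s'$ is another uniform sign.

By (F1) and dominated convergence, $\Lambda$ is weakly continuous. The bound therefore extends to $\zeta'=\zeta$, and (15) converges to $\Lambda(\zeta)$. In words, the overlap $r$ has limiting law $\zeta$. Given $r$, the spins and fields at site $i$ come from two copies of (8) that share their path up to time $r$ and are conditionally independent afterwards.

*Step 4: closing the induction.* Let $F=v^\alpha(\sigma)\cdot v^{\alpha'}(\sigma')$ with $\alpha,\alpha'\in I_{k+1}$. Sites in a block are exchangeable. Averaging Step 3 over the sites and using (4) and (9), we get for every continuous $\chi$
$$\tilde{\mathbb E}\big[\chi(\sigma\cdot\sigma')\,\tilde F_N(\sigma\cdot\sigma')\big]\to\int\chi(r)\,\Gamma_{\alpha\alpha'}(r)\,\zeta(dr).$$
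By Lemma 2 and the Arzelà–Ascoli argument, every subsequence of $\tilde F_N$ has a further subsequence that converges uniformly to a continuous function. Any such limit equals $\Gamma_{\alpha\alpha'}$ $\zeta$-almost everywhere, and hence everywhere on $S$. Thus, uniformly in $r_0\in S$ and attainable $r$,
$$|\tilde F_N(r)-\Gamma_{\alpha\alpha'}(r_0)|\le C\sqrt{|r-r_0|}+o(1). \tag{16}$$
Concentration from Lemma 2 now gives the second part of (13) for $I_{k+1}$. Step 3 also gives the limiting mean of each statistic in (ii) that uses fields with indices in $I_k$. These statistics are regular by (7), so they concentrate. This gives the first part of (13) and completes the induction.

Finally, Lemma 2 transfers (16) and the limiting means from $\tilde H$ to $H$, and supplies the exponential bounds. ∎

### E. Proofs of the theorems

**Proof of Theorem 1.** Choose $K,L$ by Lemma 4, for a small $\eta$. Let $\alpha=(q,K,[L])$ and $\alpha'=(q',K,[L])$. Conditional expectation contracts $L^2$, so $V^b_\alpha(t)$ is within $\sqrt\eta$ of $M_{q\wedge t}$ in $L^2$. Since $M$ is a martingale with $\mathbb EM_t^2=t$ on $\mathcal T\setminus\{1\}$, Eq. (9) gives
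$$|\Gamma_{0\alpha}(t)-q\wedge t|\le\sqrt\eta,\qquad|\Gamma_{\alpha\alpha'}(t)-q\wedge q'\wedge t|\le2\sqrt\eta\qquad(t\in\mathcal T).$$
Parts (a) and (b) follow from Proposition 5.

For (c), use part (ii) of the proposition. On every block other than $b$, the single-spin variables representing $u^b$ and $m^q$ are both within $\sqrt\eta$ of $M_q$ in $L^2$. So the limit of $\|u^b-m^q\|^2$ is at most $4\eta+1/L$.

Let $Y=Y_1^{q,K-1,[L]\setminus\{b\}}$. Since $\Phi_x(q,\cdot)$ is 1-Lipschitz, the limit of the sum in (c) is at most $2\eta+2\mathbb E(X_q-Y)^2$. Under $\mathbb P_0$, the difference $X_q-Y$ is a centered Gaussian with variance at most $2\xi''(1)\eta$, by (11). The density (8) is at most $e^{|X_1|}$. Cauchy–Schwarz gives $\mathbb E(X_q-Y)^2\le C\eta$, with $C$ depending only on $\xi$. Taking $\eta$ small completes the proof. ∎

**Proof of Theorem 2.** Let $J=(q-\delta,q+\delta)$, so that $\zeta(J)>0$. In the Ruelle array, suppose that the overlaps of the first $l$ replicas all lie in $J$. By the Ghirlanda–Guerra identities, $R_{1,l+1}>q-\delta$ with conditional probability at least $\zeta(q-\delta,1]$. By ultrametricity, all $R_{a,l+1}$ then exceed $q-\delta$. The conditional probability that some $R_{a,l+1}$ is at least $q+\delta$ is at most $\zeta[q+\delta,1]$. Hence all overlaps of $n+1$ replicas lie in $J$ with probability at least $\zeta(J)^n$.

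In the auxiliary model, $\tilde G^{\otimes n}(\mathcal U_n(\sigma))$ therefore exceeds a positive constant with probability bounded away from zero. Put
$$D=N^{-1}\log G^{\otimes n}(\mathcal U_n(\sigma)),\qquad\tilde D=N^{-1}\log\tilde G^{\otimes n}(\mathcal U_n(\sigma)).$$
Both are nonpositive, gauge invariant and $C/\sqrt N$-Lipschitz in $g$, and $|D-\tilde D|\le2n\Delta/N$. By Lemma 1, $\tilde D$ concentrates around its mean, which must therefore tend to zero. The same lemma gives $\mathbb ED\to0$, and then $D\to0$ in probability. This argument works for every $\delta>0$.

By Theorem 1(b) and Markov's inequality, with probability tending to one, the tuples in $\mathcal U_n(\sigma)$ with $m^q(\sigma)\cdot\sigma^a<q-\delta-\varepsilon$ for some $a$ have mass at most $e^{-cN/2}$. This is an exponentially small fraction of the mass $e^{-o(N)}$ of $\mathcal U_n(\sigma)$. For every other tuple, Theorem 1(a) gives
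$$\Big\|m^q(\sigma)-\frac1n\sum_a\sigma^a\Big\|^2\le(q+\varepsilon)-2(q-\delta-\varepsilon)+\Big(q+\delta+\frac1n\Big)\le6\varepsilon+\frac1n .\qquad∎$$

**Proof of Theorem 3.** Apply Theorem 1 with a small accuracy $\varepsilon_1$, taking $\eta\le\varepsilon_1$ in its proof.

We first show that overlaps with fixed vectors move slowly. Fix $g$ and $u\in[-1,1]^N$. By stationarity and reversibility, $(\sigma(t)-\sigma(0))\cdot u$ is half the difference of the Dynkin martingales of $\sigma\mapsto\sigma\cdot u$ along the path and along its time reversal [21]. Each martingale has jumps of size at most $2/N$ and predictable quadratic variation at most $4t/N$. Bernstein's inequality for martingales gives
$$\mathbb P\big(|(\sigma(t)-\sigma(0))\cdot u|>\delta/2\ \big|\ g\big)\le4e^{-c'N}, \tag{17}$$
with $c'=c'(\delta,t)>0$.

Choose $0<\lambda<\min(c,c')$. Given $g$, draw $\lceil e^{\lambda N}\rceil$ replicas $\tau^j$ independently of the trajectory. By a union bound, with probability tending to one the following hold for every $j$:

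- part (a) of Theorem 1 holds for $\sigma(0)$, $\sigma(t)$ and $\tau^j$;
- part (b) holds for each of the pairs $(\sigma(0),\tau^j)$ and $(\sigma(t),\tau^j)$ whose overlap is within $\delta$ of $S$;
- $|(\sigma(t)-\sigma(0))\cdot u|\le\delta/2$ for $u=\tau^j$ and for $u=\phi(m^q(\tau^j))$.

By the mass estimate in the proof of Theorem 2, with probability tending to one some $\tau=\tau^j$ has $|\sigma(0)\cdot\tau-q|\le\delta/2$. Then also $|\sigma(t)\cdot\tau-q|\le\delta$. So both $m^q(\sigma(0))$ and $m^q(\sigma(t))$ are within $\sqrt{6\varepsilon_1}$ of $m^q(\tau)$. This proves the first claim, and gives
$$|(\sigma(t)-\sigma(0))\cdot\phi(m)|\le\delta/2+2\sqrt{6\varepsilon_1}.$$

By Proposition 5(ii), $(\sigma(0)-m)\cdot\phi(m)$ converges in probability to $\mathbb E[(s-V)\phi(V)]$, where $V=V^1_{q,K,[L]}$. This differs by at most $3\sqrt\eta$ from $\mathbb E[(s-M_q)\phi(M_q)]=0$. Choosing $\varepsilon_1$ small in terms of $\varepsilon$ alone completes the proof. ∎

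**Couplings with distinct indices.** Suppose the Gibbs measure is defined by dropping from (1) the terms with repeated indices, as in [3]. This Hamiltonian is still linear in $g$ and has the same symmetries. It satisfies (6), because the dropped terms have variance $O(1)$. These are the only properties of the sampling Hamiltonian used to pass from $\tilde H$ to $H$, so all three theorems remain valid. The procedure needs only the symmetrized couplings. It can draw those with repeated indices itself, since they are independent of its input.
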